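\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amssymb,amsmath}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{pf}[1]{\par\medskip\noindent\emph{Proof of #1:}}{\hfill$\square$\par\medskip}

\title{\LARGE\bf One Adaptive Link Is Enough: Watching the Explorers in\\ Multi Agent Multi Armed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
This paper studies how much a group of $n_A$ bandit learners can gain by choosing whom to watch. Each agent runs the ordinary Upper Confidence Bound (UCB) rule on its own samples and on those it sees others take. Nobody announces when it will explore. For arbitrary overlapping option sets, we give a decentralized policy with one link per agent whose network regret has the smallest leading constant possible under any amount of communication. For Gaussian rewards this is the centralized Lai--Robbins constant. The policy predicts when other agents will explore, and its use of history is essential: there are networks on which every history independent graph of mean degree $m$ loses a factor of order $n_A/m$. The effect also depends on the option selection rule. With one link, an observer of $n_A$ independent UCB learners sees all but finitely many of their exploratory samples. Under Thompson sampling it can see only $O(\sqrt{n_A})$ learners' worth, and in the small gap limit the optimal amount is exactly Ramanujan's $Q$-function of $n_A$.
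\end{abstract}

\section{Introduction}

In a \emph{Multi Armed Bandit} (MAB) problem an agent repeatedly samples one of several options with unknown mean rewards. Its regret is the expected reward that it loses by not always sampling the best one. Lai and Robbins \cite{LR} showed that the regret of a uniformly good rule grows at least logarithmically, and they identified the best constant. UCB rules \cite{Agrawal,Auer} and Thompson sampling \cite{Thompson} are the standard ways to achieve logarithmic regret. For Gaussian rewards both attain that constant \cite{LS}.

In a multi agent MAB (MAMAB) problem the cost of exploration can be shared. One approach redesigns the learners, who then average their estimates \cite{Landgren}, recommend options \cite{Chawla}, or take instructions from a leader \cite{WangDPE}. A second approach leaves the UCB rule as it is and lets each agent see the current option and reward of its neighbors, on a fixed graph \cite{Kolla} or a random one \cite{ML19}. Agents with different option sets are studied in \cite{Yang,WangFree}. These works give lower bounds, and upper bounds that are optimal up to constant factors when every agent can broadcast to every other.

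The valuable observations are the exploratory ones, and there are only $O(\log T)$ of them in $T$ rounds. In \cite{ML21} an agent therefore transmits only when it explores. In \cite{ML20} it watches all its neighbors when it explores. Pankayaraj and Maithripala \cite{PM} posed a harder problem. An agent may watch only a few others in each round, and it must guess in advance which of them will explore. They proposed making this guess from an estimate of the other agents' UCB indices. They showed that a history dependent graph preserves logarithmic regret. Their simulations suggest that a few well chosen links suffice, and that such links outperform an Erd\H{o}s--R\'enyi (ER) graph. Their bound expresses the gain through a factor that is only shown to be at most one.

This paper determines the asymptotic size of the gain, for independent stationary rewards. We prove that a single link per agent gives unmodified UCB agents the optimal leading constant of network regret, for every system of option sets (Theorem \ref{th:main}). We prove that history independent graphs of constant degree can be worse by a factor linear in the number of agents, which is the largest possible order (Theorem \ref{th:obl}). We then prove that no communication policy can do the same for Thompson sampling. There the exploration that can be seen obeys a square root law (Theorem \ref{th:ts}), and we find its exact value in the small gap limit (Theorem \ref{th:ram}). Thus two rules with the same optimal regret in isolation differ by a polynomial factor in a network with few links. We know of no earlier result of these kinds.

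The ideas of watching likely explorers and of modelling their indices come from \cite{PM}. Our preliminary lemmas adapt the almost sure analysis of single learners in \cite{CK,FG}, and the Gaussian tail approximation that we use for Thompson sampling appears, up to constants, in \cite{FG}. Boone \cite{Boone} showed that index rules and randomized rules distribute their exploration differently over time. A Markov limit in logarithmic time for Beta--Bernoulli Thompson sampling is obtained in \cite{Limit}. Free riding on the exploration of others is studied in \cite{JKL}.

Section \ref{s:model} states the problem. Section \ref{s:ucb} shows that a UCB agent explores at deadlines determined by its data. Section \ref{s:policy} builds the communication policy on this fact. Section \ref{s:comp} treats history independent graphs and Thompson sampling. The proofs are in the appendix.

\section{The Decentralized MAMAB Problem with Few Links}\label{s:model}

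There are $n_A$ agents and $n_O$ options. Agent $j$ can sample the options in a set $\OO_j$ and is called an \emph{owner} of them. The sets $\OO_j$ are known to all agents, and each option has an owner.

\begin{assumption}\label{as}
The rewards are independent over agents, options and rounds. A reward $X$ of option $i$ has a fixed law with mean $\mu_i$, and $E(e^{\theta(X-\mu_i)})\le e^{\theta^2/2}$ for all real $\theta$. Each $\OO_j$ has a unique best option, whose mean is $\mu_j^*$. Every option that is best for none of its owners has a bounded reward density.
\end{assumption}

For $i\in\OO_j$ let $\Delta_{ij}\triangleq\mu_j^*-\mu_i$. Let $\Delta_i$ be the smallest $\Delta_{ij}$ among the owners of $i$, and let $\MM_i$ be the set of owners that attain it. Option $i$ is \emph{dominated} if $\Delta_i>0$.

In round $t$ agent $j$ chooses an option $\varphi_j^t\in\OO_j$ and a set $\NN_j^t$ of other agents to \emph{watch}. It then sees its own reward, and the option and reward of each agent in $\NN_j^t$ for that round. Nothing else is communicated. A \emph{communication policy} is a rule for choosing the sets $\NN_j^t$ before the options of round $t$ are revealed. It is \emph{decentralized} if each agent uses only what it has seen. Statements about all communication policies also cover those that use the whole past of the network and independent randomness.

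Agent $j$ \emph{pools} every sample of its own options that it takes or sees. Let $N_{ij}(t)$ and $\widehat X_{ij}^t$ be the number and the mean of the samples of $i$ that it has pooled by the end of round $t$. Let $n_{ij}(t)$ be the number that it took itself. Its \emph{self regret} is
\[
R_j^s(T)\triangleq\sum_{i\in\OO_j}\Delta_{ij}\,E\big(n_{ij}(T)\big).
\]
A sample of $i$ taken by $j$ is \emph{exploratory} if $\Delta_{ij}>0$.

\begin{remark}
The observation model is that of \cite{PM}, and the option sets are those of \cite{Yang}. Unlike \cite{PM} we assume stationary rewards, and we give independent rewards to agents who sample the same option in the same round, as in \cite{Kolla,ML21}. If such agents received the same reward, UCB agents that start in the same state would remain in the same state under every graph.
\end{remark}

\section{UCB Based Policy and Its Deadlines}\label{s:ucb}

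\begin{definition}
Fix $c\ge2$. The option selection policy is \emph{UCB based} if
\begin{equation}\label{eq:ucb}
\varphi_j^{t+1}=\argmax_{i\in\OO_j}Q_{ij}^t,\qquad Q_{ij}^t\triangleq\widehat X_{ij}^t+\sqrt{\frac{c\log t}{N_{ij}(t)}}.
\end{equation}
An option with no samples has index $+\infty$, and ties go to the smallest label.
\end{definition}

This is the rule of \cite{PM} with exploration function $c\log t$. The index of the best option converges quickly to $\mu_j^*$. A suboptimal option is therefore sampled when $\log t$ reaches its \emph{deadline}
\[
Z_{ij}(t)\triangleq\frac{D_{ij}(t)^2}{c\,N_{ij}(t)},\qquad D_{ij}(t)\triangleq N_{ij}(t)\big(\mu_j^*-\widehat X_{ij}^t\big).
\]
Put $\ell(t)\triangleq\lceil\log^2t\rceil$ and $\omega(t)\triangleq(\log t)^{0.55}$. A sample of $i$ taken by $j$ in round $t$ is \emph{punctual} if $j$ pooled no sample of $i$ in the preceding $\ell(t)$ rounds. Not every sample is punctual, because a high reward can move the deadline into the past and cause a burst of samples.

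\begin{lemma}\label{l:ucb}
Let the agents use (\ref{eq:ucb}) with any communication policy. Let $\Delta_{ij}>0$ and $a_{ij}\triangleq c/\Delta_{ij}^2$. There is an integrable random variable $W$ such that $n_{ij}(t)\le W+9a_{ij}\log t$ for all $t$. Moreover, almost surely the following hold for all large $t$.
\begin{enumerate}
\item[(a)] $N_{ij}(t)\ge a_{ij}\log t-\omega(t)$. If $\varphi_j^t=i$, then also $N_{ij}(t)\le a_{ij}\log t+\omega(t)$.
\item[(b)] If $i$ is dominated and $j$ takes a punctual sample of $i$ in round $t$, then $|Z_{ij}(t-1)-\log t|\le t^{-1/3}$.
\end{enumerate}
\end{lemma}

Every sample of $i$ pooled by an agent in $\MM_i$ costs some agent at least $\Delta_i$. Part (a) and Fatou's lemma thus give, for every communication policy and any number of links,
\begin{equation}\label{eq:lb}
\liminf_{T\to\infty}\frac1{\log T}\sum_jR_j^s(T)\ \ge\sum_{i\text{ dominated}}\frac c{\Delta_i}.
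\end{equation}
For unit variance Gaussian rewards, the bound (\ref{eq:lb}) with $c=2$ holds even for a central controller of all the options, provided its regret is subpolynomial on every instance. This is the change of measure argument of \cite{LR}, in which $\mu_i$ is raised just above $\mu_k^*$ for some $k\in\MM_i$; see also \cite{Yang,WangFree}.

\section{Deadline Based Communication Policy}\label{s:policy}

Suppose that agent $k$ is seen to take a punctual sample of $i$ in round $\tau$. If it held $n$ samples, Lemma \ref{l:ucb}(b) gives $D_{ik}(\tau-1)\approx\sqrt{cn\log\tau}$. The time of the sample thus reveals the sum of all the earlier rewards, including those that nobody else saw. The count $n$ is unknown, but it has few possible values. Each value gives a short window for the next exploration, and all these windows can be watched.

In the policy below at most one agent is \emph{in the spotlight} in each round. All other agents watch it, and it watches nobody. The \emph{record} lists the round, agent, option and reward of every sample taken in the spotlight. These samples are called \emph{public}. The spotlight is a function of the record, which every agent knows, so the policy is decentralized.

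\begin{definition}\label{d:spot}
Let $\bar\mu_k(t)$ be the mean of all public rewards of agent $k$ up to round $t$, or $0$ if there are none. An option is \emph{rare} after round $t$ if it has at most $\ell(t)$ public samples. The \emph{spotlight policy} is defined as follows.

\emph{1) Calendar.} Epoch $r\ge1$ consists of the rounds with $r^5\le\log t<(r+1)^5$. The \emph{block} of agent $k$ consists of the rounds of that epoch with $(k-1)r^3\le\log t-r^5<kr^3$. Nobody is watched before epoch $1$.

\emph{2) Leaders.} At the start of epoch $r$, for each option $i$, list by label the owners whose $\bar\mu_k$ is within $1/r$ of the smallest such value among the owners. The \emph{leader} of $i$ for the epoch is entry $r$ of the list, counted cyclically.

\emph{3) Predictions.} Suppose that round $t$ has a public sample of $i$ and that $i$ is still rare. For each owner $k$, each $n\in\{1,\dots,\ell(t)\}$ and each round $\tau\le t$ with a public sample of $i$, store the \emph{prediction}
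\begin{equation}\label{eq:pred}
\frac1{c(n+b)}\Big(\sqrt{cn\log\tau}+\sum_{l=1}^b\big(\bar\mu_k(t-1)-x_l\big)\Big)^2,
\end{equation}
where $x_1,\dots,x_b$ are the public rewards of $i$ in rounds $\tau,\dots,t$.

\emph{4) Due options.} Option $i$ is \emph{due} in round $t$ if it is rare after round $t-1$ and either a stored prediction for $i$ is within $t^{-1/4}$ of $\log t$, or one of the preceding $\ell(t)$ rounds has a public sample of $i$.

\emph{5) Spotlight.} If some option is due, the leader of the due option with the smallest label is in the spotlight. Otherwise, during the block of $k$, agent $k$ is in the spotlight. In all other rounds nobody is watched.
\end{definition}

One link could fail if two options needed attention at once. Call an option \emph{active} in a round if it is due or if any agent samples it. Assumption \ref{as} is in force throughout, and the next three statements concern UCB based agents that use the spotlight policy.

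\begin{lemma}\label{l:sep}
Almost surely, in every sufficiently late round, at most one dominated option is active and no option that is not dominated is due.
\end{lemma}

\begin{lemma}\label{l:track}
Almost surely the following holds for all large $r$. Let $k$ be the leader of a dominated option $i$ in epoch $r$. Every sample of $i$ that $k$ takes from the start of its block to the end of the epoch is public. If $k$ also leads $i$ in epoch $r+1$, this remains true throughout that epoch.
\end{lemma}

\begin{theorem}\label{th:main}
Under the spotlight policy each agent watches at most one other agent per round. Almost surely, whenever $\Delta_{ij}>0$,
\[
n_{ij}(T)=O\big((\log T)^{4/5}\big)+
\begin{cases}\dfrac{c\log T}{|\MM_i|\,\Delta_i^2}&\text{if $i$ is dominated and }j\in\MM_i,\\[2mm]0&\text{otherwise.}\end{cases}
\]
Furthermore
\[
\lim_{T\to\infty}\frac{R_j^s(T)}{\log T}=\sum_{i\text{ dominated}:\ j\in\MM_i}\frac c{|\MM_i|\,\Delta_i},
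\]
so the network attains the lower bound (\ref{eq:lb}).
\end{theorem}

When the option sets are disjoint, the agents make no use of what they see, and an outsider can run the spotlight alone. Lemma \ref{l:track} then gives a statement that needs no cooperation from those who are watched.

\begin{corollary}\label{c:out}
Let $n_A$ learners run (\ref{eq:ucb}) independently, each on its own bandit. An observer who knows $c$ and watches one learner per round can almost surely see all but finitely many of the exploratory samples of all the learners.
\end{corollary}

\begin{remark}
If all agents have the same options, Theorem \ref{th:main} divides the regret of each agent by $n_A$. An i.i.d.\ ER graph of mean degree $m$ divides the network regret by at most $1+m$, since there $\sum_jE(N_{ij})=(1+m)\sum_jE(n_{ij})$. In this special case all options have the same leader. Prediction matters when the option sets differ, so that many leaders must be followed at once.
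\end{remark}

\section{Comparison with Other Policies}\label{s:comp}

We compare policies on \emph{balanced networks}. In such a network all agents own an option $0$ that is best for everybody. Every other option has gap $\Delta$ and exactly $g$ owners. Each agent owns $q$ of these options and any two agents share $h$ of them, so that $h(n_A-1)=q(g-1)$. One example has one option for every set of $g$ agents. By Theorem \ref{th:main}, one link reduces the self regret of a UCB agent from its isolated value $(qc/\Delta)\log T$ by the factor $g$.

\subsection{History Independent Graphs}

A communication policy is \emph{history independent} if the whole graph process is independent of the rewards. This includes fixed graphs, ER graphs and all time varying schedules, even those designed with knowledge of the reward laws.

\begin{theorem}\label{th:obl}
Consider a balanced network of UCB based agents in which option $0$ always pays $0$ and the other rewards are uniform on $[-1.1,-0.9]$. Every history independent policy with $E|\NN_j^t|\le m$ for all $t$ satisfies
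\[
\liminf_{T\to\infty}\frac{R_j^s(T)}{qc\log T}\ \ge\ 1-\frac{6m(g-1)}{n_A-1}.
\]
\end{theorem}

Take $g=1+\lfloor(n_A-1)/(12m)\rfloor$. Then $m$ history independent links at best halve the regret, and they lose a factor of at least $(n_A-1)/(24m)$ to one adaptive link. By Lemma \ref{l:ucb} and (\ref{eq:lb}), the asymptotic network regrets of two communication policies never differ by a factor larger than $n_A$.

\subsection{Thompson Sampling}

\begin{definition}
Agent $j$ uses \emph{Thompson sampling} if in round $t+1$ it draws independent Gaussian variables with means $\widehat X_{ij}^t$ and variances $1/N_{ij}(t)$, $i\in\OO_j$, and samples the option with the largest draw. Options with no samples are taken first.
\end{definition}

\begin{theorem}\label{th:ts}
Let all agents use Thompson sampling, with any communication policy. Let $I$ be a set of pairs $(i,k)$ with $i$ dominated, $i\in\OO_k$ and $\Delta_{ik}=\Delta$, in which no agent appears more than $h$ times. Consider an agent or outside observer who watches at most $m$ agents per round. Almost surely, the number of samples of pairs in $I$ that it sees through its links by round $T$ is at most
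\[
\Big(\sqrt{(48+6\Delta^2)\,m\,h\,|I|}+o(1)\Big)\frac{2\log T}{\Delta^2}.
\]
In particular, in a balanced network with $|\NN_j^t|\le m$,
\[
\liminf_{T\to\infty}\frac{R_j^s(T)}{(2q/\Delta)\log T}\ \ge\ 1-(g-1)\sqrt{\frac{(48+6\Delta^2)\,m}{n_A-1}}.
\]
\end{theorem}

Take Gaussian rewards with $\Delta=1$, and $g=1+\lfloor\sqrt{n_A-1}/15\rfloor$. With one link, UCB agents with $c=2$ divide their regret by $g$. Thompson sampling agents have the same regret in isolation, but no policy with one link divides it by more than $2$.

The square root cannot be improved. The next result is the counterpart of Corollary \ref{c:out}. It involves Ramanujan's $Q$-function \cite{FGKP}, which we write as
\[
G_n\triangleq\sum_{l=1}^n\frac{n!}{(n-l)!\,n^l}\ \sim\ \sqrt{\frac{\pi n}2}.
\]

\begin{theorem}\label{th:ram}
Let $n_A$ learners run Thompson sampling independently, each on its own two options with unit variance Gaussian rewards and gap $\Delta$. An observer watches one learner per round and sees $S(T)$ exploratory samples by round $T$. For every $\varepsilon>0$ the following hold when $\Delta$ is small enough, depending on $n_A$ and $\varepsilon$.
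\begin{enumerate}
\item[(a)] Every observer, even one who is told the whole past, has $\displaystyle\limsup_{T\to\infty}\frac{E(S(T))}{2\log T/\Delta^2}\le G_{n_A}+\varepsilon$.
\item[(b)] Some observer, who uses only $\Delta$ and what it sees, has $\displaystyle\liminf_{T\to\infty}\frac{E(S(T))}{2\log T/\Delta^2}\ge G_{n_A}-\varepsilon$.
\end{enumerate}
\end{theorem}

Measured in units of one learner's exploration, a uniformly random link is therefore worth $1$. A well chosen link is worth $n_A$ under UCB, and about $\sqrt{\pi n_A/2}$ under Thompson sampling with a small gap.

\section{Conclusion}

For UCB agents, one link that is pointed at predicted explorers achieves the best leading constant that any communication can achieve. Neither history independent graphs nor Thompson sampling can match this. The results concern what a communication policy can do for a given option selection rule. Agents who agree to change that rule, for instance by exploring only in assigned time slots, are not bound by Theorems \ref{th:obl}--\ref{th:ram}. The results are also asymptotic, and the calendar of Definition \ref{d:spot} is chosen for ease of proof. Finite time bounds, discrete rewards, and the common non-stationary rewards of \cite{PM} are not treated here.

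\begin{appendix}

\subsection{Conventions and Deadlines}

Asymptotic statements about random quantities hold almost surely. Their constants, and the meaning of ``large $t$,'' may depend on the instance and the sample path. We use three standard facts.

First, whether a sample is pooled, or is public, is decided before its reward is drawn. The rewards of $i$ pooled by $j$ therefore form an initial segment of an i.i.d.\ sequence, and for fixed $j$ these sequences are independent over $i$. Within a round we list the agent's own sample first. The mean of the first $n$ terms is $\mu_i+O(n^{-0.48})$ and the $n$th term is $O(\log n)$. The same holds for the public samples of one agent on one option. All rewards up to round $t$ are $O(\log t)$.

Second, we use L\'evy's lemma \cite[\S12.15]{Williams}. For adapted events, the number that occur is finite if the sum of their conditional probabilities is finite, and is asymptotic to that sum otherwise.

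Third, a square integrable martingale whose predictable variation is $O(\log T)$ is $o(\log T)$ \cite[\S\S12.13--12.14]{Williams}.

\begin{pf}{Lemma \ref{l:ucb}}
Let $\epsilon=\Delta_{ij}/3$ and let $Q_*^t$ be the index of the best option of $j$. A union bound over its sample count gives
\[
\PP\big(Q_*^t<\mu_j^*-\epsilon\big)\le\sum_{n\ge1}e^{-(\epsilon\sqrt n+\sqrt{c\log t})^2/2}\le C_\epsilon\,t^{-1}e^{-\epsilon\sqrt{2\log t}},
\]
which is summable. So the number $W_1$ of such $t$ is integrable. So is the number $W_2$ of values $n$ for which the first $n$ pooled rewards of $i$ have mean above $\mu_i+\epsilon$. Each value of $N_{ij}$ precedes at most one sample of $i$ by $j$. Hence, with at most $W=W_1+W_2+1$ exceptions, a sample in round $t+1$ requires $1\le N_{ij}(t)\le c\log t/\epsilon^2$. This proves the first claim.

It follows that $j$ samples its best option in all but $O(\log t)$ of the first $t$ rounds, and that $Q_*^t=\mu_j^*+O(t^{-0.4})$. Write $N$ and $D$ for $N_{ij}(t-1)$ and $D_{ij}(t-1)$. If $\varphi_j^t=i$, then
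\begin{equation}\label{eq:cmp}
\sqrt{c\log(t-1)/N}\ \ge\ D/N+O(t^{-0.4}),
\end{equation}
and the reverse inequality holds if $j$ samples its best option in round $t$. Here $D/N=\Delta_{ij}+O(N^{-0.48})$. Thus (\ref{eq:cmp}) gives $N\le a_{ij}\log t+O((\log t)^{0.52})$, and its reverse gives $N\ge a_{ij}\log t-O((\log t)^{0.52})$. The count $N_{ij}$ is nondecreasing and grows by at most $n_A$ per round, and the best option is sampled in $[t/2,t]$. This proves (a).

If $i$ is dominated, the whole network takes $O(\log t)$ samples of $i$, so $N=O(\log t)$. Squaring (\ref{eq:cmp}) and its reverse gives
\begin{equation}\label{eq:Z}
\begin{aligned}
Z_{ij}(t-1)&\le\log t+O(t^{-0.35})&&\text{if }\varphi_j^t=i,\\
Z_{ij}(t-1)&\ge\log t-O(t^{-0.35})&&\text{if $\varphi_j^t$ is the best option.}
\end{aligned}
\end{equation}
In the $\ell(t)$ rounds before a punctual sample the deadline does not change, and the best option is sampled at least once. This proves (b).
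\end{pf}

Part (a) implies that for large $t_0\le t_1$ with $\varphi_j^{t_1}=i$,
\begin{equation}\label{eq:inc}
N_{ij}(t_1)-N_{ij}(t_0)\le a_{ij}\log(t_1/t_0)+2\omega(t_1).
\end{equation}

\subsection{The Spotlight Policy}

We begin with three consequences of Definition \ref{d:spot}.

(S1) Up to round $t$, predictions for an option are stored in at most $\ell(t)$ rounds. So there are $O(\log^6t)$ predictions in all. Each makes its option due in $O(t^{3/4})$ of the first $t$ rounds, and recent public samples make it due in at most $\ell(t)^2$ more. A block that ends at a large round $t$ has at least $t/2$ rounds, so its agent is in the spotlight in most of them. By any large round $t$ every agent therefore has $t^{1-o(1)}$ public samples, of which $O(\log t)$ are exploratory. Hence
\begin{equation}\label{eq:mubar}
\bar\mu_k(t)=\mu_k^*+O(t^{-0.4}),
\end{equation}
and in late epochs the list from which the leader of $i$ is taken is exactly $\MM_i$.

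(S2) An option that is not dominated is the best option of some agent, so it has $t^{1-o(1)}$ public samples. It eventually ceases to be rare. By Lemma \ref{l:ucb}(a), its other owners take only finitely many exploratory samples of it. A dominated option has $O(\log t)$ samples and is eventually always rare.

(S3) Let $i$ be dominated, $a_i=c/\Delta_i^2$ and $k\in\MM_i$. We claim that
\begin{equation}\label{eq:Nk}
N_{ik}(t)=a_i\log t+O(\omega(t)).
\end{equation}
Only the upper bound is new. Fix a round after which Lemma \ref{l:ucb}(a) holds. Let $t_0$ be the later of this round and the last round up to $t$ in which $k$ sampled $i$. Then $N_{ik}(t_0)\le a_i\log t_0+O(\omega(t))$. The samples of $i$ that $k$ pools in $(t_0,t]$ are public, so all owners pool them. If there are any, apply (\ref{eq:inc}) to the agent $j$ who took the last one. Since $a_{ij}\le a_i$, there are at most $a_i\log(t/t_0)+2\omega(t)$ of them.

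\begin{pf}{Lemma \ref{l:sep}}
The statement about options that are not dominated follows from (S2). For a dominated option $i$, the \emph{marks} created in round $t$ are the predictions stored for $i$ in that round and the deadlines $Z_{ij}(t)$ of the owners who pool a sample of $i$ in that round. There are $O(\log^6t)$ marks up to round $t$. Call round $t$ a \emph{clash} if a mark created in it is within $t^{-1/5}$ of a mark of another dominated option created in a round up to $t$.

A mark of $i$ created in round $t$ has the form $(Y-X)^2/(cn)$. Here $X$ is a reward of $i$ drawn in that round, and $Y$, $n$ and the marks of other options do not depend on $X$. Also $n\le2\ell(t)$ for large $t$. The set of $y$ for which $y^2$ lies in a given interval of length $L$ has measure at most $2\sqrt L$. Since $X$ has a bounded density, a given pair of marks clashes with conditional probability $O(t^{-1/10}\log t)$. Condition on the past and on the choices of a large round $t$. By a union bound, the probability of a clash is at most $t^{-1/11}$ if a dominated option is sampled, and it is zero otherwise. Only $O(\log t)$ of the first $t$ rounds are of the first kind, so these probabilities have a finite sum. By L\'evy's lemma there are finitely many clashes.

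Next, if $i$ is active in a large round $t$, then $\log t$ is within $t^{-1/4}$ of a mark of $i$ created before $t$. This is immediate if $i$ is due because of a prediction. Otherwise $i$ is sampled in $[t-\ell(t),t]$. From such a round $u$, step back to a round in $[u-\ell(u),u)$ in which $i$ is sampled, and repeat as long as possible. There are $O(\log t)$ steps, so we stop at a round $t-O(\log^3t)$. A sample of $i$ in that round is punctual, and Lemma \ref{l:ucb}(b) supplies the mark.

Suppose that two dominated options are active in a large round $t$. Their two marks differ by at most $2t^{-1/4}<t^{-1/5}$, so the later one was created in a clash. Only finitely many marks are created in clashes, and for large $t$ none of them is near $\log t$. This is a contradiction.
\end{pf}

\begin{pf}{Lemma \ref{l:track}}
By (S1), $k\in\MM_i$. If anybody samples $i$ during the block of $k$, then by Lemma \ref{l:sep} no other option is due, and $k$ is in the spotlight. So in this block all samples of $i$ taken by $k$ are public, and $k$ pools no other samples of $i$.

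In epoch $r$ we have $\omega(t)=O(r^{2.75})$, while $\log t$ increases by $r^3/2$ over the second half of the block. By (\ref{eq:Nk}), $k$ samples $i$ in that half. Stepping back through the samples of $k$ as in the previous proof, we find a punctual sample of $i$ by $k$ in a round $\tau$ of the block. Let $n=N_{ik}(\tau-1)$. Then $n=O(\log\tau)$ and $D_{ik}(\tau-1)>0$, so Lemma \ref{l:ucb}(b) gives
\begin{equation}\label{eq:cal}
D_{ik}(\tau-1)=\sqrt{cn\log\tau}+O(\tau^{-1/3}).
\end{equation}

We now use induction over the later samples. Let $k$ sample $i$ in a round $t>\tau$ of epoch $r$, or of epoch $r+1$ if $k$ is still the leader. In both cases $\tau=t^{1-o(1)}$. Assume that all samples of $i$ by $k$ in $[\tau,t)$ were public. Then the samples of $i$ that $k$ pooled in $[\tau,t)$ are exactly the public ones.

If one of them lies in the $\ell(t)$ rounds before $t$, then $i$ is due. Otherwise the sample in round $t$ is punctual, and $|Z_{ik}(t-1)-\log t|\le t^{-1/3}$. Consider the prediction with parameters $(k,n,\tau)$ stored at the last public sample of $i$ before $t$. In it, $n+b=N_{ik}(t-1)$ and $b=O(\log t)$. By (\ref{eq:mubar}) and (\ref{eq:cal}), the bracket in (\ref{eq:pred}) equals $D_{ik}(t-1)+O(\tau^{-1/3})$. As $D_{ik}/N_{ik}$ is bounded, the prediction equals $Z_{ik}(t-1)+O(\tau^{-1/3})$. It is therefore within $t^{-1/4}$ of $\log t$, and again $i$ is due. By Lemma \ref{l:sep} no other option is due, so $k$ is in the spotlight in round $t$.
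\end{pf}

\begin{pf}{Theorem \ref{th:main}}
By (S2) it suffices to treat a dominated option $i$. Let $k$ be its leader in a late epoch $r$, and let $t_0$ be the last round of the last block. By (\ref{eq:inc}), every owner takes $O(r^3)$ samples of $i$ in the epoch up to $t_0$.

In the rest of the epoch, Lemma \ref{l:sep} shows that whenever $i$ is sampled the spotlight is on $k$ or on nobody. With Lemma \ref{l:track}, this means that the public samples of $i$ after $t_0$ are exactly those taken by $k$. By (\ref{eq:Nk}) their number in $(t_0,t]$ is $a_i\log(t/t_0)+O(r^3)$ for every later round $t$ of the epoch.

Let another owner $j$ take its last sample of $i$ of the epoch in a round $t_1>t_0$. Then $N_{ij}(t_1)-N_{ij}(t_0)$ is the number of its own samples in $(t_0,t_1]$ plus the number of public ones. By (\ref{eq:inc}) and $a_{ij}\le a_i$, its own samples number $O(r^3)$.

Thus in epoch $r$ the leader takes $5a_ir^4+O(r^3)$ samples of $i$ and every other owner takes $O(r^3)$. The leader runs cyclically through $\MM_i$. Summing over $r\le(\log T)^{1/5}$ gives the almost sure statement, since the last incomplete epoch contributes $O((\log T)^{4/5})$. The regret statement follows by dominated convergence from the first claim of Lemma \ref{l:ucb}.
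\end{pf}

\subsection{History Independent Graphs}

For numbers $d_1,d_2,\dots$ with running means $\bar d_n$ we have the identity
\begin{equation}\label{eq:id}
(n+1)\bar d_{n+1}^{\,2}-n\bar d_n^{\,2}=d_{n+1}^2-\frac n{n+1}\,(d_{n+1}-\bar d_n)^2.
\end{equation}

\begin{pf}{Theorem \ref{th:obl}}
Condition on the graph process. Fix an agent $k$ and an option $i\ne0$ that it owns. Let $d_n\in[0.9,1.1]$ be minus the $n$th reward of $i$ pooled by $k$, and let $z_n=n\bar d_n^{\,2}/c$ be the deadline after $n$ samples. By (\ref{eq:id}),
\begin{equation}\label{eq:step}
0.77/c\le z_{n+1}-z_n\le1.21/c.
\end{equation}
Also $\partial z_n/\partial d_n\ge1.8/c$ and $d_n$ has density $5$. So given $d_1,\dots,d_{n-1}$, the density of $z_n$ is at most $3c$.

The deadlines are nondecreasing, and option $0$ is sampled at least once in the $\ell(t)$ rounds before any large $t$. So (\ref{eq:Z}) gives $Z_{ik}(t)\ge\log t-t^{-1/3}$ for all large $t$. It also gives $|Z_{ik}(t)-\log t|\le t^{-1/3}$ if $\varphi_k^{t+1}=i$.

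Suppose that $\varphi_k^{t+1}=i$ with $t$ large. By these bounds and (\ref{eq:step}), $k$ pooled no sample of $i$ in round $t$. We claim that $\varphi_k^t=0$. Otherwise $k$ sampled a third option, with deadlines $z'_{n'}$, and $|z_n-z'_{n'}|\le3t^{-1/3}$ for some $n,n'\le\ell(t)$. By independence and the density bound, this happens for some $t\in[2^l,2^{l+1})$ with probability $O(l^42^{-l/3})$. So it happens only finitely often.

Let $\nu(t)=t+\sum_{u\le t}|\NN_k^u|$, which is fixed by the conditioning, and put
\[
b_n(t)=\Big(1-\sqrt{n/\nu(t)}\Big)^2\log t.
\]
With $n=N_{ik}(t)$, the comparison of $Q_{ik}^t$ with $Q_{0k}^t$ is the comparison of $\big(1-\sqrt{n/N_{0k}(t)}\big)^2\log t$ with $z_n$. Since $N_{0k}(t)=\nu(t)-O(\log t)$, the former quantity is $b_n(t)+o(1/t)$. Moreover $b_n(t)-b_n(t-1)=(1+o(1))/t$ uniformly in $n\le\ell(t)$. Agent $k$ preferred $0$ in round $t$ and $i$ in round $t+1$, with the same $n$. Hence for large $t$, $\varphi_k^{t+1}=i$ implies the event
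\[
\mathcal E_{ik}^t=\Big\{b_n(t)-\tfrac3{2t}\le z_n\le b_n(t)+\tfrac1{2t}\ \text{ for some }2\le n\le\ell(t)\Big\}.
\]
These intervals have length $2/t$ and lie within $o(1)$ of $\log t$. For $z_n$ to lie in its interval, $z_{n-1}$ must lie in an interval $J$ that does not depend on $n$ and has length $0.44/c+o(1)$. By (\ref{eq:step}), $J$ contains at most one deadline. So for all $t$ beyond a deterministic bound,
\[
\PP(\mathcal E_{ik}^t)\le3c\cdot\frac2t\sum_n\PP(z_{n-1}\in J)\le\frac{6c}t.
\]

Let $V(T)$ count the triples $(t,k,i)$ with $t<T$, $k\in\NN_j^{t+1}$ and $0\ne i\in\OO_j\cap\OO_k$ for which $\mathcal E_{ik}^t$ occurs. Removing the conditioning gives $E(V(T))\le6cmh\log T+O(1)$. On the other hand, by Lemma \ref{l:ucb}(a), almost surely
\[
\sum_{i\ne0}n_{ij}(T)+V(T)\ge\sum_{i\ne0}N_{ij}(T)-O(1)\ge(qc-o(1))\log T.
\]
Fatou's lemma and $h/q=(g-1)/(n_A-1)$ complete the proof.
\end{pf}

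\subsection{Thompson Sampling}

Let $p_{ij}(t)$ be the probability that $\varphi_j^{t+1}=i$, given the past and the links of round $t+1$. For $\Delta_{ij}>0$ define
\[
\lambda_{ij}(t)\triangleq\frac{t}{\Delta_{ij}\sqrt{2\pi N_{ij}(t)}}\exp\Big(-\frac{D_{ij}(t)^2}{2N_{ij}(t)}\Big).
\]
Part (c) of the next lemma says that little exploration occurs in rounds in which it is unusually likely.

\begin{lemma}\label{l:ts}
Let all agents use Thompson sampling, with any communication policy. Let $i$ be dominated, let $j$ be an owner, and put $\kappa=\Delta_{ij}^2/2$. Almost surely:
\begin{enumerate}
\item[(a)] $\limsup n_{ij}(t)/\log t\le1/\kappa\le\liminf N_{ij}(t)/\log t$, and $N_{ij}(t)=O(\log t)$.
\item[(b)] $p_{ij}(t)=(1+o(1))\lambda_{ij}(t)/t$.
\item[(c)] For each $x>0$, the number of $t<T$ with $\varphi_j^{t+1}=i$ and $\lambda_{ij}(t)\ge x$ is at most $\big(\frac{12+3\kappa}{\kappa^2x}+o(1)\big)\log T$.
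\end{enumerate}
\end{lemma}

\begin{pf}{Lemma \ref{l:ts}}
We drop the subscripts $ij$. The empirical means are bounded along the path and the variances are at most one. If the count of some option stayed bounded, its selection probability would stay bounded below, contrary to L\'evy's lemma. So all counts diverge, all empirical means converge, and the probability of exploring tends to zero. The best option thus has at least $t/2$ samples for large $t$. Its draw is within $t^{-1/3}$ of $\mu_j^*$ with conditional probability at least $1-\exp(-t^{1/4})$. Each other draw is below $\mu_j^*$ with probability $1-o(1)$. With $\bar\Phi$ the standard Gaussian tail and $\bar d=D/N\to\Delta$, we obtain
\begin{equation}\label{eq:p}
(1-o(1))\,\bar\Phi\big(\sqrt N(\bar d+t^{-1/3})\big)\le p(t)\le\bar\Phi\big(\sqrt N(\bar d-t^{-1/3})\big)+\exp(-t^{1/4}).
\end{equation}
Both tails equal $e^{-(\kappa+o(1))N}$. So only finitely many samples are taken while $N\ge(1+\epsilon)\kappa^{-1}\log t$. If $N(t)\le(1-\epsilon)\kappa^{-1}\log t$ for arbitrarily large $t$, then $\sum_{t/2\le u<t}p(u)\ge t^{\epsilon/2}$ for these $t$. This contradicts L\'evy's lemma, as $n(t)\le N(t)$. Summing the upper bound over the owners gives $N=O(\log t)$, which completes (a). Now $Nt^{-1/3}\to0$, and (b) follows from (\ref{eq:p}) and $\bar\Phi(y)\sim e^{-y^2/2}/(y\sqrt{2\pi})$.

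For (c), let $d_n$ be $\mu_j^*$ minus the $n$th pooled reward, and let $\zeta_n=\Delta d_n-\kappa$. We update $\lambda$ in round $t+1$ by adding the new samples one at a time, the agent's own first, and then multiplying by $(t+1)/t$. By (\ref{eq:id}), $\bar d_n=\Delta+O(n^{-0.48})$ and $d_n=O(\log n)$,
\begin{equation}\label{eq:jump}
\text{the $n$th sample multiplies $\lambda$ by }e^{-\zeta_n+o(1)}.
\end{equation}
Assumption \ref{as} gives $E(e^{-\zeta})\le1$ and $E(e^{-\zeta/2})\le e^{-\kappa/4}$.

Consider the nonnegative potential $F=\log(1+\lambda/x)$. Let $\alpha_n$ be the value of $\lambda/(x+\lambda)$ just before the $n$th sample. That sample changes $F$ by $\log(1-\alpha_n+\alpha_ne^{-\zeta_n})+o(1)$. The first term is at most $|\zeta_n|$ in absolute value. Its conditional mean is $-\delta(\alpha_n)$, where
\[
\delta(\alpha)=-E\log(1-\alpha+\alpha e^{-\zeta}).
\]
So the samples up to round $T$ change $F$ by $-\sum_n\delta(\alpha_n)+o(\log T)$ in total. The multiplications by $(t+1)/t$ raise $F$ by at most $x^{-1}\sum_{t\le T}\lambda(t)/t$. By (a), (b) and L\'evy's lemma this is at most $(1+o(1))\log T/(\kappa x)$. Since $F\ge0$,
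\begin{equation}\label{eq:pot}
\sum_{n\le N(T)}\delta(\alpha_n)\le\Big(\frac1{\kappa x}+o(1)\Big)\log T.
\end{equation}
The function $\delta$ is convex, vanishes at $0$, and is nonnegative by Jensen's inequality. So it is nondecreasing. For $w\ge0$ we have $\log\frac{1+w^2}2\le\frac{w^2+w-2}3$. Indeed, the right side minus the left side is positive at $0$ and zero at $1$, and its derivative has the sign of $(w-1)(2w^2+3w-1)$. Taking $w=e^{-\zeta/2}$ gives
\[
\delta(1/2)\ge\frac{1-e^{-\kappa/4}}3\ge\frac\kappa{12+3\kappa}.
\]
Every sample counted in (c) has $\alpha_n\ge1/2$, so (\ref{eq:pot}) proves (c).
\end{pf}

\begin{pf}{Theorem \ref{th:ts}}
Let $\kappa=\Delta^2/2$ and $x>0$. At most $mh$ pairs of $I$ are watched in each round. By Lemma \ref{l:ts}(b) and L\'evy's lemma, at most $(mhx+o(1))\log T$ of the samples seen have $\lambda_{ik}<x$. By Lemma \ref{l:ts}(c), at most $\big(|I|(12+3\kappa)/(\kappa^2x)+o(1)\big)\log T$ have $\lambda_{ik}\ge x$. Minimizing the sum over $x$ gives the first claim.

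In a balanced network let $I$ consist of the pairs $(i,k)$ with $k\ne j$ and $0\ne i\in\OO_j\cap\OO_k$. Then $|I|=h(n_A-1)$. By Lemma \ref{l:ts}(a), agent $j$ pools at least $(q/\kappa-o(1))\log T$ samples of its suboptimal options. It takes itself all those that it does not see through its links. Fatou's lemma and $h/q=(g-1)/(n_A-1)$ give the second claim.
\end{pf}

\begin{pf}{Theorem \ref{th:ram}}
Write $n=n_A$ and $\kappa=\Delta^2/2\le1$. For the suboptimal option of learner $k$ write $p_k$ and $\lambda_k$, and put $u_k=\kappa\lambda_k$ and $v_k=1/u_k$. Now $\zeta$ is Gaussian with mean $\kappa$ and variance $2\kappa$. For a function $f$ of $v=(v_1,\dots,v_n)$ let
\[
\langle f\rangle_T=\frac1{\log T}\sum_{2\le t\le T}\frac{f(v(t))}t.
\]
These averages define measures on the compact space $[0,\infty]^n$ whose mass tends to one. Let $\rho$ be any of their limit points as $T\to\infty$.

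\emph{Step 1: properties of $\rho$.} The learners pool only their own samples. So Lemma \ref{l:ts} and L\'evy's lemma give $\langle u_k\rangle_T\to1$ and $\limsup_T\langle u_k\mathbb I_{\{u_k\ge y\}}\rangle_T\le15/y$. Therefore
\begin{equation}\label{eq:ui}
\int u_k\,d\rho=1,\qquad\int(u_k-y)_+\,d\rho\le15/y\quad(y>0),
\end{equation}
and $\langle\max_ku_k\rangle_T\to\int\max_ku_k\,d\rho$ along the same subsequence.

Let $f_z(v)=\exp(-\sum_kz_kv_k)$ with rational $z_k\ge0$, where $0\cdot\infty=0$. As a function of $(\log v_k)_k$ it is bounded and has bounded first and second derivatives. We sum its increments up to round $T$.

The passage of time multiplies $v$ by $t/(t+1)$ and contributes $t^{-1}\sum_kz_kv_kf_z+O(t^{-2})$ per round. Two learners explore together in only $o(\log T)$ rounds. Indeed, for any $x$ this happens finitely often with both $\lambda$ values below $x$, and Lemma \ref{l:ts}(c) bounds the remaining cases. By (\ref{eq:jump}), an exploration by $k$ multiplies $v_k$ by $e^{\zeta+o(1)}$. Let $J_k(v)$ be the expected change of $f_z$ when $v_k$ is multiplied by $e^\zeta$. We replace each such jump by $J_k(v)$, and then the indicator of the jump by its probability $p_k(t)=(1+o(1))/(\kappa v_kt)$. Each replacement costs $o(\log T)$, since the martingales involved have predictable variation $O(\log T)$. As $f_z$ is bounded, we conclude that
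\[
\Big\langle\sum_k\Big(z_kv_kf_z+\frac{J_k}{\kappa v_k}\Big)\Big\rangle_T\to0.
\]
The function $\psi(s)=\exp(-z_kv_ke^s)$ satisfies $|\psi''(s)|+|\psi'''(s)|\le Cz_kv_ke^s$. Taylor's formula therefore gives $J_k/(\kappa v_k)=(z_k^2v_k-2z_k)f_z+O(\sqrt\kappa)$, uniformly in $v$, with a constant that depends only on $z$. Hence
\begin{equation}\label{eq:gen}
\Big|\int\sum_k\big(z_k(1+z_k)v_k-2z_k\big)f_z\,d\rho\Big|\le C_z\sqrt\kappa,
\end{equation}
where the integrand extends continuously to $[0,\infty]^n$.

\emph{Step 2: the small gap limit.} Let $\rho_0$ be any limit point, as $\kappa\to0$, of probability measures that satisfy (\ref{eq:ui}) and (\ref{eq:gen}). Then $\rho_0$ satisfies (\ref{eq:ui}), and $L(z)=\int f_z\,d\rho_0$ satisfies
\[
\sum_k\big(z_k(1+z_k)\,\partial_kL+2z_kL\big)=0\qquad\text{for }z\in(0,\infty)^n.
\]
So $L(z)\prod_k(1+z_k)^2$ is constant along the flow $\dot z_k=z_k(1+z_k)$. This flow tends to $0$ in backward time. Hence $L(z)=w\prod_k(1+z_k)^{-2}$, where $w$ is the probability under $\rho_0$ that all $v_k$ are finite.

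The same argument for one coordinate shows that $v_k$ has density $w_kve^{-v}$ on $[0,\infty)$, where $w_k=\rho_0(v_k<\infty)$. Then $w_k=\int u_k\,d\rho_0=1$. Thus under $\rho_0$ the $v_k$ are independent with density $ve^{-v}$, and
\[
\int\max_ku_k\,d\rho_0=\int_0^\infty\frac nv\,ve^{-v}\big((1+v)e^{-v}\big)^{n-1}dv=n\int_0^\infty(1+v)^{n-1}e^{-nv}\,dv=G_n.
\]
The last equality follows from the binomial expansion. Since $\rho_0$ is unique, all measures that satisfy (\ref{eq:ui}) and (\ref{eq:gen}) are weakly close to it when $\kappa$ is small. By (\ref{eq:ui}) their integrals of $\max_ku_k$ are then close to $G_n$.

\emph{Step 3: part (a).} By L\'evy's lemma every observer has
\[
S(T)\le(1+o(1))\sum_{t<T}\max_kp_k(t)=\big(\langle\max_ku_k\rangle_T+o(1)\big)\frac{\log T}\kappa.
\]
So Step 2 gives the bound of (a) almost surely. For this Gaussian rule, the expected number of exploratory samples of a learner is asymptotic to $\kappa^{-1}\log T$ \cite[Theorem 36.3]{LS}. With Lemma \ref{l:ts}(a) and Scheff\'e's lemma, this shows that $S(T)/\log T$ is uniformly integrable. Part (a) follows.

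\emph{Step 4: part (b).} Fix $\epsilon\in(0,0.1)$. Choose $y>1$ and a continuous function $H$ with $0\le H\le\max_ku_k$ such that $H$ vanishes unless all $u_k\in[1/y,y]$ and $\int H\,d\rho_0\ge G_n-\epsilon$. For small $\kappa$, Step 2 gives $\liminf_T\langle H\rangle_T\ge G_n-2\epsilon$.

The observer divides the $\log t$ axis into cells of length $\eta=\sqrt\kappa$, with a uniformly random offset. During the first fraction $\epsilon$ of each cell it watches the learners in cyclic order, one round each. For the rest of the cell it watches the learner that it has just seen explore most often. Call a cell \emph{good} if the following hold for each $k$.
\begin{enumerate}
\item[(i)] All partial sums of the next $\lceil4y\eta/\kappa\rceil$ variables $\zeta$ of learner $k$ lie in $[-\epsilon,\epsilon]$.
\item[(ii)] Until the sum of $p_k$ over the cell exceeds $3y\eta/\kappa$, the running number of explorations by $k$ stays within $\kappa^{-1/3}$ of the running sum of $p_k$. The same holds when both are restricted to the rounds of the cyclic phase in which $k$ is watched.
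\end{enumerate}
The sums in (i) have mean and variance $O(y\sqrt\kappa)$. The martingales in (ii) have variance $O(y\kappa^{-1/2})$. By Kolmogorov's maximal inequality a cell is good, given the past, with probability at least $1-\beta$, where $\beta\to0$ as $\kappa\to0$.

Consider a late good cell with $H>0$ at its start, and let $\kappa$ be small. As long as learner $k$ has explored at most $4y\eta/\kappa$ times in the cell, (i) and (\ref{eq:jump}) keep $u_k$ within a factor $e^{2\epsilon}$ of its starting value. Then the sum of $p_k$ is at most $2y\eta/\kappa$, and (ii) keeps the number of explorations below $3y\eta/\kappa$. By induction these bounds hold throughout the cell.

By (ii), the number of explorations of $k$ seen in the cyclic phase is thus $(1+O(\epsilon))\,u_k\epsilon\eta/(n\kappa)$, since this is of order $\kappa^{-1/2}\gg\kappa^{-1/3}$. The selected learner therefore has $u_k\ge(1-O(\epsilon))H$. By (ii) again, the observer sees at least $(1-O(\epsilon))H\eta/\kappa$ explorations in the cell. Here $H$ is evaluated at the start of the cell, and the constants in $O(\epsilon)$ are absolute.

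Finally we sum over the cells, multiply by $\kappa/\log T$ and take expectations. Early cells are negligible by bounded convergence. Cells that are not good cost at most $y\beta$. The learners do not depend on the offset, so averaging over it turns the normalized sum of the starting values of $H$ into $E\langle H\rangle_T+o(1)$. Fatou's lemma gives
\[
\liminf_{T\to\infty}\frac{\kappa\,E(S(T))}{\log T}\ge(1-O(\epsilon))\,(G_n-2\epsilon-y\beta).
\]
Choosing first $\epsilon$ and then $\kappa$ small proves (b).
\end{pf}

\end{appendix}
\end{document}
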